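# Principal components in the Hopfield model with Gaussian patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how a state of the zero-field Hopfield model with Gaussian patterns is distributed over the principal components of the patterns, at every load $\alpha>0$ and every temperature, ground states included. The distribution converges to an explicit transform of the Parisi measure. We prove that (i) the state never condenses on the top component; (ii) in the thermodynamic limit, the top fraction $\delta\to0$ of the components carries a weight of order $\delta$ above $T_g=1+\sqrt\alpha$, $\delta^{1/3}$ at $T_g$, and $\delta^{1/6}$ at every $T<T_g$; (iii) at $T>0$, the patterns and a single Gibbs sample asymptotically determine the Parisi measure, through equations of state that extend the one for the radius of the hidden layer. The same results hold for the Sherrington–Kirkpatrick model. At $T>0$, the formula for the distribution holds for all orthogonally invariant couplings with no outliers and a nondegenerate compact spectral law $\nu$ satisfying $\int(\lambda_+-\lambda)^{-2}d\nu=\infty$, where $\lambda_+$ is the upper edge. The proofs build on a recent pressure formula for such couplings and on Lopatto's inequalities for the Parisi equation.

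**Introduction.** The Hopfield model [1] couples $N$ spins $\sigma\in\{\pm1\}^N$ through the matrix $J=\xi\xi^{\mathsf T}/N$, where the $M$ columns of $\xi$ are the patterns. The Gibbs weight is $e^{\beta\sigma\cdot J\sigma/2}$, with $\beta=1/T$. We take independent standard Gaussian entries and $M/N\to\alpha\in(0,\infty)$. Camilli, Contucci and Mingione [2] announced a variational formula for the pressure, and formulas with complete proofs appear in [3,4]. They also observed that this network retrieves none of its patterns, since $J$ does not change when the patterns are rotated into one another.

That symmetry preserves the principal components, the unit eigenvectors $v_1,v_2,\dots$ of $J$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Does the network retrieve these instead? One could expect so, because $T_g=1+\sqrt\alpha$ is exactly the temperature at which spherical spins with the same couplings condense on $v_1$, by the mechanism of [5]. We answer the question by computing the *spectral profile* of a state, the probability measure
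$$\rho_\sigma=\frac1N\sum_k(v_k\cdot\sigma)^2\,\delta_{\lambda_k}.\tag{1}$$

We know of no study of (1) for the Hopfield model. For the Sherrington–Kirkpatrick (SK) model there are non-rigorous predictions. Sompolinsky [6] argued that no eigenvector condenses and predicted an exponent $1/6$ for the top one; see also the enumerations in [7] and the analysis in [8]. Mézard and Parisi [9] computed the profile with replicas and found it self-averaging. The closest rigorous statement is in the proof of [4], which expresses the weights of finitely many eigenspaces of a perturbed model through its overlap distribution. Condensation and the edge exponent depend on the fine behavior of the Parisi measure at zero overlap, and that behavior is what we determine.

**The result.** We begin with a general class of couplings.

> **(H)** $J=O^{\mathsf T}\Lambda O$, with $O$ Haar distributed and independent of the diagonal matrix $\Lambda$. Almost surely, the spectral law of $\Lambda$ converges to a compactly supported law $\nu$ that is not a point mass, and the extreme eigenvalues converge to the endpoints $\lambda_\pm$ of its support. Moreover $\int(\lambda_+-\lambda)^{-2}\nu(d\lambda)=\infty$.

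The disorders at different $N$ are taken independent. Let $G(\omega)=\int(\omega-\lambda)^{-1}\nu(d\lambda)$ and $x_*=G(\lambda_+)\in(0,\infty]$, and set
$$b(x)=\inf\{\omega>\lambda_+:G(\omega)\le x\},\qquad R(x)=b(x)-1/x.\tag{2}$$
By a *Parisi measure* we mean the law $\mu$ on $[0,1]$ of a minimizing path in the pressure formula (A2) below. Its susceptibility is
$$\chi(q)=\beta\int_q^1\mu([0,r])\,dr.\tag{3}$$

**Theorem 1.** *Assume (H) and $0<\beta<\infty$. Every Parisi measure satisfies $0<\chi(q)<x_*$ for $0<q<1$. Define*
$$\rho=\int_0^1K_{\chi(q)}\,dq,\qquad K_x(d\lambda)=\frac{-b'(x)}{(b(x)-\lambda)^2}\,\nu(d\lambda).\tag{4}$$
*Almost surely, for every weak neighborhood of $\rho$, the Gibbs probability that $\rho_\sigma$ lies outside it is exponentially small in $N$.*

Each $K_x$ is a probability measure, as one sees by differentiating $G(b(x))=x$. The limit $\rho$ is absolutely continuous with respect to $\nu$. Hence $(v_1\cdot\sigma)^2/N\to0$ at every $T>0$ whenever $\nu$ has no atom at $\lambda_+$.

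The Hopfield model satisfies (H). So does the SK model, in which $J$ is a GOE matrix with off-diagonal variance $1/N$. We treat them together by setting
$$(j,\kappa,\lambda_c)=(\sqrt\alpha,\,1,\,1+\alpha)\ \text{ for Hopfield},\qquad (j,\kappa,\lambda_c)=(1,0,0)\ \text{ for SK}.$$
In both cases $T_g=j+\kappa$, $x_*=\beta_g=1/T_g$, and $R'(x)=j^2/(1-\kappa x)^2$ on $[0,\beta_g]$. Put
$$y(q)=\frac{j\chi(q)}{1-\kappa\chi(q)}\in[0,1].\tag{5}$$
For small $\delta>0$, let $W(\delta)$ be the $\rho$-mass of the top interval of the spectrum of $\nu$-mass $\delta$. It is the limit of $N^{-1}\sum_{k\le\delta N}(v_k\cdot\sigma)^2$.

**Theorem 2.** *Consider the Hopfield or the SK model.*

*(a) The Parisi measure is unique at every $T>0$. As $T\to0$, $\chi$ converges on $[0,1)$, and we use the limit in (4) and (5) at $T=0$. Almost surely, every sequence of configurations with energy within $o(N)$ of the ground state satisfies $\rho_\sigma\to\rho$.*

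*(b) For $0\le T<T_g$ there is a finite $a>0.48$, depending on $T$ and on the model, such that*
$$y(q)=1-aq^2+O(q^3).\tag{6}$$

*(c) With $\Delta=T_g/j$, as $\delta\to0$,*
$$W(\delta)\sim\begin{cases}\dfrac{T(T-\kappa)}{(T-T_g)^2}\,\delta,&T>T_g,\\[3mm]\Big(\dfrac{12\,\delta}{\pi^2\Delta}\Big)^{1/3},&T=T_g,\\[3mm]\dfrac1{\sqrt{2a}}\Big(\dfrac{3\pi\Delta^2\delta}2\Big)^{1/6},&0\le T<T_g.\end{cases}\tag{7}$$

Thus the glass phase puts far more weight on the leading components than the critical point does, although it selects none of them.

**The mechanism.** There are three steps. First, the profile is the derivative of the pressure under $J\mapsto J+\varepsilon g(J)$. Since the pressure is an infimum, any minimizer gives a tangent upper bound, and this identifies the derivative, as in [10]. An overlap $q$ with $\chi(q)\ge x_*$ would contribute a point mass at $\lambda_+$.

Second, such overlaps do not occur. The stability of the Parisi measure compares $\chi^2R'(\chi)$ with the squared mean of the local susceptibility divided by its mean square. At the edge $\chi^2R'(\chi)=1$, which leaves no room for the local susceptibility to fluctuate. For Ising spins it fluctuates at every positive overlap. The integral condition in (H) resembles the Imry–Ma criterion [11]: for a density $(\lambda_+-\lambda)^{d/2-1}$ it reads $d\le4$.

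Third, below $T_g$ the stability inequality is an equality on an interval of overlaps starting at zero. To show this we adapt Lopatto's argument for the SK model [12]. The quantity $1-y(q)^2$ is then exactly the variance of the local susceptibility divided by its mean square, and it is of order $q^2$. Write $\lambda=\lambda_c+2j\cos\theta$. The kernel $K_{\chi(q)}$ lives on angles $\theta\approx1-y(q)\approx q^2$, and these contain a fraction $\delta\approx\theta^3\approx q^6$ of the eigenvalues. The overlaps below $q$ contribute a total mass $q$, which gives $W\approx\delta^{1/6}$.

**The radius and the higher equations of state.** The profile can be inverted. Let $U_k$ be the Chebyshev polynomials of the second kind. For the Hopfield model, let $m=\xi^{\mathsf T}\sigma/N$ be the vector of Mattis overlaps and $\Sigma=\xi^{\mathsf T}\xi/N$.

**Theorem 3.** *Let $\sigma$ be a Gibbs sample if $T>0$, or a near-ground state as in Theorem 2(a) if $T=0$. For each fixed $k\ge0$, almost surely,*
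$$m\cdot U_k\Big(\frac{\Sigma-1-\alpha}{2\sqrt\alpha}\Big)m\longrightarrow(k+1)\int_0^1\big(\sqrt\alpha+y(q)\big)^2y(q)^k\,dq.\tag{8}$$
*For the SK model, $N^{-1}\sigma\cdot U_k(J/2)\sigma\to(k+1)\int_0^1\chi(q)^kdq$. In both models these limits determine $\chi$, and hence $\mu$ when $T>0$.*

Given $\sigma$, the hidden units of [2] form a Gaussian vector with mean $\sqrt{\beta N}\,m$ and identity covariance. Their squared radius per unit therefore tends to $1+\beta\alpha^{-1}\lim|m|^2$, and the case $k=0$ of (8) is its equation of state. The radius gives one moment of the order parameter. The rest of (8) gives all the others, still from a single configuration.

**Retrieval of the top component.** The absence of condensation can be made quantitative. Let $\langle\cdot\rangle$ denote the Gibbs average.

**Proposition 4.** *For the Hopfield or the SK model, $T>0$ and $0<r<1$, almost surely,*
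$$\limsup_{N\to\infty}\frac1N\log\big\langle\mathbf 1\{(v_1\cdot\sigma)^2\ge rN\}\big\rangle\le-\frac{\beta j}2\int_0^r\frac{(1-y(q))^2}{y(q)}\,dq.\tag{9}$$

For $0<T<T_g$, (6) shows that the right side is asymptotic to $-\beta ja^2r^5/10$ as $r\to0$.

**Discussion.** A Gaussian Hopfield network retrieves neither its patterns nor their top principal component. Its glassy order appears instead as a power law at the spectral edge, with one exponent for all loads and all $T<T_g$. In (7) the limit $N\to\infty$ comes first. Formally setting $\delta=1/N$ gives the exponent predicted in [6] for a single eigenvector, but we do not prove that finite-size statement. Nor do we prove that the power $r^5$ is sharp. It would also be interesting to know when Ising spins condense if the integral in (H) converges.

## Appendix A: Optimality conditions

Here (H) holds and $0<\beta<\infty$. Primes on $u$ denote derivatives in $h$.

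*The pressure formula.* A path is a bounded nondecreasing map $\pi:(0,1)\to[0,\infty)$. Let $\zeta$ be its law under Lebesgue measure, $\gamma(t)=\beta\zeta([0,t])$, and $L\ge\sup\pi$. With $B$ a Brownian motion, define
$$\begin{gathered}\partial_tu+\tfrac12(u''+\gamma u'^2)=0,\qquad u(L,h)=\beta^{-1}\log\cosh\beta h,\\ dX_t=\gamma(t)u'(t,X_t)\,dt+dB_t,\qquad X_0=0.\end{gathered}\tag{A1}$$
Set $u_k(t)=\partial_h^ku(t,X_t)$, $\Gamma(t)=\mathbb E\,u_1(t)^2$ and $\Psi(\pi)=u(0,0)-\beta L/2$. The value of $\Psi$ does not depend on $L$. For a path $p\le1$, let $\chi_p$ be (3) for the law of $p$, that is, $\chi_p(q)=\beta[1-q-\int(p-q)_+]$.

The main theorem of [4], rescaled by $\beta$ and applied conditionally on $\Lambda$, states that almost surely
$$\begin{gathered}P:=\lim_{N\to\infty}\frac1N\log\Big(2^{-N}\sum_\sigma e^{\beta\sigma\cdot J\sigma/2}\Big)=\beta\inf_{p\le1}\{\mathcal S(p)+\mathcal E(p)\},\\ \mathcal S(p)=\sup_\pi\Big\{\Psi(\pi)+\frac\beta2\int_0^1p\,\pi\Big\},\qquad\mathcal E(p)=\frac12\int_0^1R(\chi_p(q))\,dq.\end{gathered}\tag{A2}$$
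It does not require the integral condition in (H). A minimizer exists, because the paths $p\le1$ form a compact subset of $L^1$, $\mathcal S$ is lower semicontinuous and $\mathcal E$ is continuous.

For $0<x<x_*$ we have
$$R'(x)=x^{-2}-\Big(\int(b(x)-\lambda)^{-2}d\nu\Big)^{-1},$$
which is positive by Cauchy–Schwarz. Also $R'(0)$ is the variance of $\nu$, and $R'(x)=x^{-2}$ for $x>x_*$. The integral condition in (H) makes $R'$ continuous at $x_*$. Thus $R\in C^1[0,\infty)$ and $R'>0$.

*The Parisi equation.* The following facts are standard; see [13] and [12, Sec. 2]. The function $u$ is even in $h$, its spatial derivatives of positive order are bounded and continuous, $|u'|\le1$ and $u''>0$. Itô's formula gives
$$du_1=u_2\,dB,\qquad du_2=-\gamma u_2^2\,dt+u_3\,dB,\qquad du_3=-3\gamma u_2u_3\,dt+u_4\,dB.\tag{A3}$$
The drift of $u_4$ is $\gamma$ times a polynomial in $u_2,u_3,u_4$. In particular $\Gamma(0)=0$ and $\Gamma'=\mathbb Eu_2^2>0$. For $t>0$ the law of $X_t$ has full support, while $u''(t,\cdot)$ is positive and integrable, hence nonconstant. So $\operatorname{Var}u_2(t)>0$.

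For two paths bounded by $L$, with $D=\|\tilde\pi-\pi\|_1$,
$$\|\tilde\Gamma-\Gamma\|_\infty=O(D),\qquad\Psi(\tilde\pi)-\Psi(\pi)=-\frac\beta2\int_0^1ds\int_{\pi(s)}^{\tilde\pi(s)}\Gamma+O(D^2).\tag{A4}$$
Indeed $\|\tilde\gamma-\gamma\|_1=\beta D$, and $w=\tilde u-u$ solves
$$\partial_tw+\tfrac12w''+\gamma u'w'=-\tfrac12(\tilde\gamma-\gamma)\tilde u'^2-\tfrac12\gamma w'^2.$$
Differentiating in $h$ and using the maximum principle gives $\|w'\|_\infty=O(D)$. Gronwall's lemma then gives the first estimate, and Itô's formula for $w(t,X_t)$ gives the second.

Finally, $\Psi$ is concave in $\pi$ [14, Prop. 2.2]. Together with (A4), this shows that $\pi$ attains the supremum defining $\mathcal S(\Gamma\circ\pi)$:
$$\mathcal S(\Gamma\circ\pi)=\Psi(\pi)+\frac\beta2\int t\,\Gamma(t)\,\zeta(dt).\tag{A5}$$

Now fix a minimizer $p$, with law $\mu$ and $\chi=\chi_p$. Set
$$\tau(q)=\int_0^qR'(\chi(r))\,dr,\qquad\pi=\tau\circ p,\qquad L=\tau(1)+1,\qquad\Theta=\tau\circ\Gamma.$$
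Since $\|\chi_{\tilde p}-\chi\|_\infty\le\beta\|\tilde p-p\|_1$ and $R$ is $C^1$,
$$\mathcal E(\tilde p)-\mathcal E(p)=-\frac\beta2\int_0^1ds\int_{p(s)}^{\tilde p(s)}\tau+o(\|\tilde p-p\|_1).\tag{A6}$$
Steps (a) and (b) derive the analogues of the optimality conditions of [13,15].

*(a) Self-consistency.* Let $\hat p=\Gamma\circ\pi$, and compare $p$ with $p+\varepsilon(\hat p-p)$. Minimality, convexity of $\mathcal S$ and (A6) give
$$\mathcal S(p)\le\mathcal S(\hat p)-\frac\beta2\int\pi(\hat p-p)=\Psi(\pi)+\frac\beta2\int p\,\pi,$$
where the equality is (A5). So $\pi$ attains the supremum defining $\mathcal S(p)$. The function $\varphi=\tau^{-1}-\Gamma$ is Lipschitz and vanishes at $0$. Hence $\pi+\varepsilon\varphi(\pi)$ is a path for small $\varepsilon$ of either sign. Differentiating at $\varepsilon=0$ with (A4) gives $\int(p-\hat p)^2=0$. Therefore
$$p=\Gamma\circ\pi,\qquad\Theta(t)=t\quad\text{on }\operatorname{supp}\zeta.\tag{A7}$$

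*(b) Stability.* For $t\in[0,L]$ let $\zeta_\varepsilon=(1-\varepsilon)\zeta+\varepsilon\delta_t$, with path $\pi_\varepsilon$ and function $\Gamma_\varepsilon$. The competitor $\Gamma_\varepsilon\circ\pi_\varepsilon$ is within $O(\varepsilon)$ of $p$ in $L^1$. Put $\mathcal T(q)=\int_0^q\tau$. By (A4)–(A6), the increment of $\mathcal S+\mathcal E$, multiplied by $2/\beta$, is
$$-\int\Big(\int_0^s\Gamma\Big)d(\zeta_\varepsilon-\zeta)+\int\big[s\Gamma_\varepsilon-\mathcal T(\Gamma_\varepsilon)\big]d\zeta_\varepsilon-\int\big[s\Gamma-\mathcal T(\Gamma)\big]d\zeta+o(\varepsilon),$$
where $s$ is the integration variable. Replacing $\Gamma_\varepsilon$ by $\Gamma$ costs $\int(s-\Theta)(\Gamma_\varepsilon-\Gamma)\,d\zeta_\varepsilon+O(\varepsilon^2)$, which is $O(\varepsilon^2)$ by (A7). What remains is
$$\varepsilon\Big[\mathcal G(t)-\int\mathcal G\,d\zeta\Big]+o(\varepsilon),\qquad\mathcal G(t)=\int_0^t(s-\Theta(s))\,\Gamma'(s)\,ds.$$
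This is nonnegative for every $t$, so every point of $\operatorname{supp}\zeta$ minimizes $\mathcal G$ on $[0,L]$. If $\Theta'(t)>1$ at such a point, then $\mathcal G$ decreases to its right. Hence
$$\Theta'(t)\le1\quad\text{on }\operatorname{supp}\zeta.\tag{A8}$$

*(c) The mean local susceptibility.* By (A7), $\gamma(t)=\beta\mu([0,\Gamma(t)])$. Thus $\mathbb Eu_2(t)$ and $\chi(\Gamma(t))$ both have derivative $-\gamma\Gamma'$. Both equal $\beta(1-\Gamma(L))$ at $t=L$. Writing $\chi=\chi(\Gamma(t))$, we obtain
$$\mathbb Eu_2(t)=\chi,\qquad\Theta'(t)=R'(\chi)\,\mathbb Eu_2(t)^2.\tag{A9}$$

*(d) The susceptibility does not exceed the edge.* Suppose $t_0=\min\operatorname{supp}\zeta>0$. On $[0,t_0]$ the function $\chi\circ\Gamma$ is constant, and $u_2$ is a martingale with positive terminal variance. So $\Theta'$ is nondecreasing and nonconstant there. Since $\Theta(0)=0$ and $\Theta(t_0)=t_0$, we get $\Theta'(t_0)>1$, contradicting (A8). Hence $0\in\operatorname{supp}\zeta$, and $\chi$ is strictly decreasing on $[0,1]$.

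Suppose next that $\chi(0)>x_*$. For small $t>0$, (A9) gives $\Theta'(t)=\mathbb Eu_2^2/(\mathbb Eu_2)^2>1$. Then $\mathcal G(t)<\mathcal G(0)$, contradicting (b). Thus $\chi(0)\le x_*$, and $0<\chi(q)<x_*$ for $0<q<1$.

## Appendix B: The limit of the profile

We complete the proof of Theorem 1. Let $\phi$ be continuous and nondecreasing on a neighborhood of $[\lambda_-,\lambda_+]$. Formula (A2) applies to $\phi(J)$. Let $P_\phi$ be its pressure, and let $b_\phi$ be (2) for the image of $\nu$ under $\phi$. Using our minimizer $p$ as a trial path gives
$$P_\phi-P\le\frac\beta2\int_0^1(b_\phi-b)(\chi(q))\,dq.\tag{B1}$$
By (2), $|b_\phi-b|\le\max_{\operatorname{supp}\nu}|\phi(\lambda)-\lambda|$.

Take $\phi(\lambda)=\lambda+\varepsilon g(\lambda)$, with $g$ a polynomial and $\varepsilon$ small. For $0<x<x_*$ we have $b(x)>\lambda_+$. The implicit function theorem, applied to $\int(b_\phi-\phi)^{-1}d\nu=x$, gives $\partial_\varepsilon b_\phi(x)|_{\varepsilon=0}=\int g\,dK_x$. By step (d) above and dominated convergence,
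$$P_\phi-P\le\frac{\beta\varepsilon}2\int g\,d\rho+o(\varepsilon).\tag{B2}$$
Now $\sigma\cdot g(J)\sigma=N\int g\,d\rho_\sigma$. For $\eta>0$ and small $\varepsilon>0$, Markov's inequality yields
$$\limsup_{N\to\infty}\frac1N\log\Big\langle\mathbf 1\Big\{\int g\,d\rho_\sigma\ge\int g\,d\rho+\eta\Big\}\Big\rangle\le-\frac{\beta\varepsilon\eta}2+o(\varepsilon)<0.$$
Apply this with $g=\pm\lambda^k$ and rational $\varepsilon$. The profiles eventually lie in a fixed compact interval, so finitely many moments control any weak neighborhood of $\rho$. This proves Theorem 1.

## Appendix C: The Parisi measure near zero

From now on the model is Hopfield or SK. In this appendix $\mu$ is any Parisi measure.

*Lopatto's inequalities.* We use three results of [12], rescaled to (A1). They hold for an arbitrary $\zeta$, and their proofs do not use optimality. Let $t>0$ satisfy $\gamma(t)>0$, let $\varrho$ be the density of $X_t$, and put $Z=-u'''/(2u'')$. Let $\tilde{\mathbb E}$ denote the average with density proportional to $u''^2\varrho$.

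- **(L1)** $Z$ and $Z'$ are bounded. On $h\ge0$ we have $Z\ge\gamma u'\ge0$, and $Z^2+3\gamma u''-2Z'$ is nondecreasing [12, Prop. 3.1].
- **(L2)** The function $e^{-\gamma u}\varrho$ is even and log-concave [12, Prop. 4.1].
- **(L3)** On an open interval where $\gamma$ is a positive constant, $\Gamma$ is $C^3$, and $f=\Gamma''/(2\Gamma')$ satisfies [12, Eqs. (1.11), (1.15) and Lemma 5.5]
$$f=\tilde{\mathbb E}(2Z^2-\gamma u''),\qquad\frac{df}{dt}>f\;\tilde{\mathbb E}(Z'-\gamma u'').$$

By (L1) and (L2), $u''\varrho$ is nonincreasing on $h\ge0$. Since $(Zu'')'=(Z'-2Z^2)u''$ and $Z$ is odd, integration by parts gives
$$\tilde{\mathbb E}(Z'-\gamma u'')-f=-\frac1{\Gamma'}\int Zu''\,(u''\varrho)'\,dh\ge0.$$
Hence $df/dt>f^2$ wherever $f\ge0$. The function $F=(\Gamma')^{-1/2}$ has $F'=-fF$ and $F''=(f^2-f')F$. So on an interval as in (L3),
$$F'\le0\quad\Longrightarrow\quad F''<0.\tag{C1}$$

*(a) No gaps.* The comparison below is modeled on the spherical criterion of [16]. Suppose $t_1<t_2$ lie in $\operatorname{supp}\zeta$, with no support point between them. Then $\gamma$ is a positive constant on $(t_1,t_2)$, because $0\in\operatorname{supp}\zeta$. Put $Q=\tau^{-1}$ and
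$$\ell=(Q')^{-1/2}=\frac j{1-\kappa\chi(Q)}.$$
In the gap, $\ell'=(\kappa/j)\,\ell^2\chi'(Q)\,Q'=-\kappa\gamma/j$. So $\ell$ is affine and nonincreasing.

By (A7), $\Gamma=Q$ at both endpoints, and thus $\int_{t_1}^{t_2}F^{-2}=\int_{t_1}^{t_2}\ell^{-2}$. Hence $F\le\ell$ at some interior point. By (A8), $F\ge\ell$ at both endpoints. So $F-\ell$ attains its minimum at an interior point. There $F'=\ell'\le0$ and $F''\ge0$, contradicting (C1). Therefore $\operatorname{supp}\zeta=[0,t_*]$ for some $t_*\ge0$.

*(b) Marginality.* If $t_*>0$, then $\Theta'=1$ on $[0,t_*]$. Since $y^2=\chi^2R'(\chi)$, (A9) becomes
$$1-y(\Gamma(t))^2=\frac{\operatorname{Var}u_2(t)}{\mathbb Eu_2(t)^2},\qquad0\le t\le t_*.\tag{C2}$$
At $t=0$ this gives $y(0)=1$, that is, $u_2(0)=\chi(0)=\beta_g$. As $\mu\ne\delta_0$, also $\chi(0)<\beta$, so $\beta>\beta_g$. If instead $t_*=0$, then $\mu=\delta_0$ and $\beta=\chi(0)\le\beta_g$. Thus $t_*>0$ exactly when $T<T_g$.

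*(c) An expansion uniform at low temperature.* Fix $\beta_0>\beta_g$ and let $\beta\ge\beta_0$. The constants in this step depend only on $\beta_0$ and the model. With $q_*=\Gamma(t_*)$, we have
$$\beta(1-q_*)=\chi(q_*)\le\beta_g,\qquad\beta\mu([0,q])(1-q)\le\chi(q)\le\beta_g,\qquad\tau'\ge j^2.$$
Put $\bar t=\frac12j^2(1-\beta_g/\beta_0)$. These bounds give $\bar t\le t_*$, and $\Gamma\le\frac12$ and $\gamma\le2\beta_g$ on $[0,\bar t\,]$.

The function $v=u'$ satisfies $|v|\le1$ and $\partial_tv+\frac12v''+\frac\gamma2(v^2)'=0$. For $t<s\le\bar t$ and $k\ge1$, Duhamel's formula gives, in the supremum norm,
$$\|\partial_h^kv(t)\|\le\frac{C\|\partial_h^{k-1}v(s)\|}{\sqrt{s-t}}+C\int_t^s\frac{\|\partial_h^k(v^2)(r)\|}{\sqrt{r-t}}\,dr.$$
By Leibniz's rule, $\|\partial_h^k(v^2)\|$ is at most $2\|\partial_h^kv\|$ plus products of lower derivatives. The singular Gronwall inequality and induction on $k$, on shrinking time intervals, therefore bound each derivative of $v$ on $[0,\bar t/2]$ uniformly in $\beta$.

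On that interval, (A3) gives
$$\frac d{dt}\mathbb Eu_3^2=\mathbb Eu_4^2-6\gamma\,\mathbb E(u_2u_3^2),\qquad\frac d{dt}\operatorname{Var}u_2=\mathbb Eu_3^2-2\gamma\operatorname{Cov}(u_2,u_2^2).$$
Here $u_3(0)=0$ by parity, $\mathbb Eu_4^2=u_4(0)^2+O(t)$, and $|\operatorname{Cov}(u_2,u_2^2)|\le C\operatorname{Var}u_2$. Integrating twice,
$$\operatorname{Var}u_2(t)=\tfrac12u_4(0)^2t^2+O(t^3).$$
Also $\mathbb Eu_2^2=\beta_g^2+O(t)$, so $q=\Gamma(t)=\beta_g^2t+O(t^2)$. Substituting in (C2), we obtain, uniformly in $\beta\ge\beta_0$,
$$1-y(q)=aq^2+O(q^3),\qquad a=\frac{u_4(0)^2}{4\beta_g^6}\le C.\tag{C3}$$

*(d) The coefficient is positive.* By (C3), $\chi'(0+)=0$, so $\gamma(t)\to0$ as $t\downarrow0$. Take this limit in (L1). At $t=0$ and on $h\ge0$, we find that $Z\ge0$ and that $Z^2-2Z'$ is nondecreasing. Write
$$Z'(0)=-\frac{u_4(0)}{2\beta_g}=2c^2,\qquad c\ge0.$$
Then $Z(0)=0$ and $Z'\le2c^2+Z^2/2$. If $c=0$, comparison gives $Z=0$ and $u''\equiv\beta_g$, which contradicts $|u'|\le1$.

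So $c>0$, and comparison gives $Z\le2c\tan(ch)$ for $0\le h<\pi/(2c)$. Since $(\log u'')'=-2Z$, it follows that $u''(0,h)\ge\beta_g\cos^4(ch)$ in that range. Therefore
$$1\ge\int_0^\infty u''(0,h)\,dh\ge\frac{3\pi\beta_g}{16c},\qquad a=\frac{4c^4}{\beta_g^4}\ge4\Big(\frac{3\pi}{16}\Big)^4>0.48.\tag{C4}$$
This proves Theorem 2(b) for $T>0$.

## Appendix D: Inversion, ground states and the edge

Write $\lambda=\lambda_c+2j\cos\theta$ with $0\le\theta\le\pi$, and $n(\theta)=j^2+\kappa^2+2j\kappa\cos\theta$. Thus $n=\lambda$ for Hopfield and $n=1$ for SK. The Marchenko–Pastur and semicircle laws are
$$\nu(d\theta)=\frac{2j^2\sin^2\theta}{\pi\,n(\theta)}\,d\theta,\tag{D1}$$
plus an atom at $\lambda=0$ in the Hopfield case when $\alpha<1$. For $0<x\le\beta_g$ and $y=jx/(1-\kappa x)$,
$$b(x)=\lambda_c+j\Big(y+\frac1y\Big),\qquad-b'(x)=\frac{1-y^2}{x^2},\qquad\frac yx=j+\kappa y.\tag{D2}$$
Away from the atom, (4) therefore reads
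$$\frac{d\rho}{d\theta}=\frac{2\sin^2\theta}{\pi\,n(\theta)}\int_0^1\frac{(j+\kappa y)^2(1-y^2)}{(1-2y\cos\theta+y^2)^2}\,dq,\qquad y=y(q).\tag{D3}$$

*(a) Inversion.* Differentiating $y$ times the generating function of the $U_k$ gives
$$\frac{1-y^2}{(1-2y\cos\theta+y^2)^2}=\sum_{k\ge0}(k+1)\,y^k\,U_k(\cos\theta),\qquad0\le y<1.$$
The $U_k(\cos\theta)$ are orthonormal for $\frac2\pi\sin^2\theta\,d\theta$. In the Hopfield case the factor $n=\lambda$ removes the atom. Hence
$$\int n\,U_k\Big(\frac{\lambda-\lambda_c}{2j}\Big)\,d\rho=(k+1)\int_0^1(j+\kappa y)^2y^k\,dq.\tag{D4}$$
Since $m\cdot g(\Sigma)m=\int\lambda g(\lambda)\,d\rho_\sigma$, Theorem 1 and the Borel–Cantelli lemma give the limits in Theorem 3 for $T>0$.

By uniqueness in the Hausdorff moment problem, (D4) determines the law of $y(q)$ for uniform $q$. As $y$ is monotone and continuous on $[0,1)$, this determines $y$, then $\chi$, and then $\mu([0,q])=-\chi'(q+)/\beta$. Every Parisi measure gives the same $\rho$ by Theorem 1, so the Parisi measure is unique.

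*(b) Zero temperature.* For $\beta>\beta_g$, the function $\chi$ is concave and nonincreasing, with $(1-q)\beta_g\le\chi(q)\le\beta_g$. Any sequence $\beta\to\infty$ has a subsequence along which $a$ converges and $\chi$ converges pointwise to a concave function $\chi_\infty$. The uniform bounds (C3) and (C4) pass to the limit. In particular $0<\chi_\infty<\beta_g$ on $(0,1)$. Let $\rho_\infty$ be (4) for $\chi_\infty$.

For $g$ and small $\varepsilon$ as in Appendix B, put
$$e_N(\varepsilon)=\max_\sigma\frac1{2N}\,\sigma\cdot(J+\varepsilon g(J))\sigma.$$
This differs from the finite-volume pressure divided by $\beta$ by at most $\beta^{-1}\log2$. So it has an almost sure limit $e(\varepsilon)=\lim_{\beta\to\infty}P_\phi/\beta$. Divide (B1) by $\beta$ and pass to the limit along the subsequence. The computation leading to (B2) then gives
$$e(\varepsilon)-e(0)\le\frac\varepsilon2\int g\,d\rho_\infty+o(\varepsilon).$$
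For any sequence of near-ground states and $\varepsilon>0$, the left side is at least $\frac\varepsilon2\limsup_N\int g\,d\rho_\sigma$. Letting $\varepsilon\downarrow0$ with $g=\pm\lambda^k$ proves $\rho_\sigma\to\rho_\infty$.

In particular $\rho_\infty$ does not depend on the subsequence. By the inversion in (a), neither does $\chi_\infty$ on $[0,1)$. This completes the proofs of Theorem 2(a), Theorem 2(b) and Theorem 3.

*(c) The edge.* By (D1), the angles in $[0,\theta]$ have $\nu$-mass $\delta$ when
$$\theta\sim(3\pi\Delta^2\delta/2)^{1/3}.\tag{D5}$$

For $T\ge T_g$ we have $\chi(q)=\beta(1-q)$. Since $dK_x/d\nu=\partial_x(b(x)-\lambda)^{-1}$, integration gives
$$\frac{d\rho}{d\nu}=\frac1{\beta\,(b(\beta)-\lambda)}.$$
For $T>T_g$, its value at $\lambda_+$ is $T(T-\kappa)/(T-T_g)^2$, by (D2). At $T=T_g$ it equals $\Delta/(4\sin^2(\theta/2))$, so $d\rho/d\theta\to2/(\pi\Delta)$ as $\theta\to0$. With (D5), these are the first two lines of (7).

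For $0\le T<T_g$, (6) and monotonicity show that $1-y(q)$ lies between two positive multiples of $q^2$ on $[0,1]$. Moreover
$$1-2y\cos\theta+y^2=(1-y)^2+4y\sin^2(\theta/2)\ge c_0\big[(1-y)^2+\theta^2\big]$$
for an absolute constant $c_0>0$. Substitute $q=s\sqrt{\theta/a}$ in (D3). The integrand multiplied by $\theta^3$ converges to $2T_g^2s^2/(1+s^4)^2$, and it is dominated by a constant multiple of that function. Since $n(0)=T_g^2$,
$$\frac{d\rho}{d\theta}\sim\frac4{\pi\sqrt{a\theta}}\int_0^\infty\frac{s^2\,ds}{(1+s^4)^2}=\frac1{\sqrt{8a\theta}}.$$
The $\rho$-mass of $[0,\theta]$ is thus asymptotic to $\sqrt{\theta/(2a)}$. Inserting (D5) gives the last line of (7).

*(d) The top component.* Let $\eta=b(\chi(r))-\lambda_+>0$ and $\phi(\lambda)=\lambda+\eta\,\psi(\lambda)$. Here $\psi$ is continuous and nondecreasing, equal to $0$ below $\lambda_+-2\varepsilon$ and to $1$ above $\lambda_+-\varepsilon$. For large $N$ we have $J+\eta v_1v_1^{\mathsf T}\preceq\phi(J)$.

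As $\varepsilon\to0$, the Stieltjes transform of the image of $\nu$ converges to $G$ on $(\lambda_++\eta,\infty)$, and its upper edge stays at $\lambda_++\eta$. Hence $b_\phi\to\max(b,\lambda_++\eta)$, with $|b_\phi-b|\le\eta$. Since $b\circ\chi$ is increasing, (B1) gives
$$\limsup_{N\to\infty}\frac1N\log\big\langle e^{\beta\eta(v_1\cdot\sigma)^2/2}\big\rangle\le\frac\beta2\int_0^r\big[\eta+\lambda_+-b(\chi(q))\big]\,dq.$$
Markov's inequality subtracts $\beta\eta r/2$ from the right side. By (D2), $b-\lambda_+=j(1-y)^2/y$, which proves (9).
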